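# Finitely Additive Borel Policies for Discounted Dynamic Programs and the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

**Summary.** Heilmann (1979) showed that the dual linear program of a discounted dynamic program with standard Borel spaces and bounded rewards always has a finitely additive solution. We ask whether such a solution can be produced by a Borel measurable stationary policy whose randomizations are only finitely additive. It is shown that every model has an optimal policy of this kind if and only if the continuum hypothesis holds.

If the hypothesis fails, finite additivity is of use in countably many states only, and the models which have an optimal finitely additive policy are characterized in terms of ordinary policies. In both cases we determine which feasible set functions with σ-additive state marginal come from policies. The main step is a theorem on measurable families of finitely additive probabilities on the integers, which needs no additional axiom.

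## 1. The Decision Model and Its Linear Programs

We use the model of Heilmann [8]. The state space $(S,\mathfrak S)$ and the action space $(A,\mathfrak A)$ are standard Borel spaces (SB-spaces). The set $D\in\mathfrak S\otimes\mathfrak A$ of admissible pairs carries the trace σ-algebra $\mathfrak D$. A *selector* is a measurable map $S\to A$ with graph in $D$, and we assume that a selector $f_0$ exists. The remaining data are an initial distribution $p$, a transition probability $q$ from $D$ to $S$, a bounded measurable reward $r$ on $D$, and a discount factor $\beta\in(0,1)$. "Measurable" without qualification means Borel measurable, and $B_s$ is the $s$-section of $B$.

Let $E$ and $F$ be the spaces of bounded measurable functions on $S$ and on $D$, with the supremum norm. We regard $E$ as a subspace of $F$ and put
$$Qu(s,a)=\int q(s,a,dt)\,u(t),\qquad Lu=u-\beta Qu,\qquad w^*(s)=\sup_{a\in D_s}w(s,a).$$
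A *content* is a finite, nonnegative, finitely additive set function, and $\nu(w)$ stands for $\int w\,d\nu$. The *state marginal* of a content $\nu$ on $\mathfrak D$ is the content $\mu$ on $\mathfrak S$ with $\mu(u)=\nu(u)$ for $u\in E$. The two programs are

**(P)** For $v\in E$: minimize $p(v)$ subject to $Lv\ge r$.

**(D)** For contents $\nu$ on $\mathfrak D$: maximize $\nu(r)$ subject to $\nu(Lu)=p(u)$, $u\in E$.

An *ordinary policy* is a transition probability $\pi$ from $S$ to $A$ with $\pi(s,D_s)=1$ for all $s$.

**Theorem 1** ([8], Theorems 6, 13, 14 and Lemma 9).

a) *(P) and (D) are solvable and have the same value $\tau$.*

b) *The σ-additive feasible solutions of (D) are exactly the discounted occupation measures of ordinary policies.*

The closing example of [8] shows that (D) may have no σ-additive optimal solution. Part b) then gives no interpretation of the optimum in part a).

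We work in ZFC. CH denotes the continuum hypothesis $2^{\aleph_0}=\aleph_1$.

## 2. Finitely Additive Policies

The example just mentioned has a single state, so its optimal content is simply a finitely additive way of choosing an action. This suggests the following notion.

**Definition.** A *finitely additive policy* $\pi$ assigns to every $s\in S$ a probability content $\pi(s,\cdot)$ on the measurable subsets of $D_s$, in such a way that $s\mapsto\pi(s,B_s)$ is measurable for every $B\in\mathfrak D$. It is *two-valued* if these contents take only the values 0 and 1.

Ordinary policies satisfy the measurability condition automatically. It allows us to form the joint distribution of state and action on $\mathfrak D$.

Put $\pi w(s)=\int\pi(s,da)\,w(s,a)$. This defines a linear map $\pi:F\to E$ with
$$\pi w\le w^*,\qquad w\in F. \tag{2.1}$$
Conversely, every linear map $F\to E$ satisfying (2.1) comes from a finitely additive policy. Indeed, $w\mapsto\pi w(s)$ is then positive, maps 1 to 1, and depends only on $w(s,\cdot)$. Note that $\pi(uw)=u\,\pi w$ for $u\in E$.

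The content *generated* by $\pi$ and the return of $\pi$ are
$$\nu_\pi(w)=\sum_{n=0}^\infty\beta^n\,p\big((\pi Q)^n\pi w\big),\qquad V_\pi=\nu_\pi(r).$$
For an ordinary policy, $\nu_\pi$ is the occupation measure of Theorem 1. We have $V_\pi=p(u_\pi)$, where $u_\pi$ is the fixed point of the monotone contraction $u\mapsto\pi(r+\beta Qu)$ of $E$.

**Lemma 2.** *$\nu_\pi$ is feasible for (D). A feasible content $\nu$ with state marginal $\mu$ equals $\nu_\pi$ if and only if $\nu(w)=\mu(\pi w)$ for all $w\in F$.*

*Proof.* Since $\pi Lu=u-\beta\pi Qu$, the series for $\nu_\pi(Lu)$ telescopes to $p(u)$. Since $\pi(\pi w)=\pi w$, we have $\nu_\pi(w)=\nu_\pi(\pi w)$. Conversely, if $\nu$ is feasible and $\nu(w)=\mu(\pi w)$ for all $w$, then $\mu(u)=p(u)+\beta\mu(\pi Qu)$ for $u\in E$. Iteration, starting with $u=\pi w$, gives $\nu(w)=\nu_\pi(w)$. ∎

Thus $V_\pi\le\tau$, and we call $\pi$ *optimal* if $V_\pi=\tau$. Our question is whether Theorem 1b) extends to contents, and in particular whether an optimal finitely additive policy always exists.

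*Remark.* Sudderth [17] develops finitely additive dynamic programming with probabilities defined on all subsets, so that no question of measurability arises. In Borel models the usual tool is a *medial limit*. This is a probability content on $\mathbb N$ which vanishes on finite sets and is universally measurable as a function on $\{0,1\}^{\mathbb N}$. Medial limits exist under CH (Christensen and Mokobodzki, cf. [11]) and under Martin's axiom (Normann [13]). Larson [10] proved that their nonexistence is consistent with ZFC.

These results do not decide our question in either direction. A medial limit is never a Borel function (cf. [10], Sect. 2). Moreover, Larson's theorem concerns a single content, whereas a policy may use a different content in every state.

## 3. Measurable Families of Contents

A probability content on the subsets of $\mathbb N$ is *diffuse* if it vanishes on finite sets. We say that a family $(\gamma_s)_{s\in S}$ of diffuse contents *measures* a set $B\subset S\times\mathbb N$ if $s\mapsto\gamma_s(B_s)$ is measurable.

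The first result is a parametrized form of Rudin's construction of P-points [15].

**Theorem 3.** *For any collection of at most $\aleph_1$ measurable subsets of $S\times\mathbb N$, there is a family of two-valued diffuse contents which measures all of them.*

*Proof.* List the sets as $B^\alpha$, $\alpha<\omega_1$. We construct measurable sets $X^\alpha\subset S\times\mathbb N$ with infinite sections such that $X^\alpha_s\setminus X^\xi_s$ is finite for all $\xi<\alpha$ and all $s$.

At stage $\alpha$, arrange $S\times\mathbb N$ and the sets $X^\xi$, $\xi<\alpha$, in a sequence $Y^1,Y^2,\dots$, allowing repetitions. Finite intersections of these sets have infinite sections. Put $k_0(s)=0$, and let $k_j(s)$ be the least element of $Y^1_s\cap\dots\cap Y^j_s$ exceeding $k_{j-1}(s)$. The sets
$$Y=\{(s,k_j(s)):s\in S,\ j\in\mathbb N\},\qquad C^\alpha=\{s:Y_s\cap B^\alpha_s\text{ is infinite}\}$$
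are measurable. Put $X^\alpha_s=Y_s\cap B^\alpha_s$ for $s\in C^\alpha$, and $X^\alpha_s=Y_s\setminus B^\alpha_s$ otherwise.

Finally, choose for each $s$ an ultrafilter containing the cofinite sets and all the $X^\alpha_s$, and let $\gamma_s$ be its indicator. Then $\gamma_s(B^\alpha_s)=1_{C^\alpha}(s)$. ∎

We shall prove that $\aleph_1$ cannot be increased. Let $\Lambda$ be the countable alphabet of all pairs $(b,i)$, where $b$ is a finite binary string and $i\in\{1,2,3\}$. We call $i$ the *colour* of the letter. For $x\in\{0,1\}^{\mathbb N}$ put
$$\Lambda_x=\{(b,i)\in\Lambda: b\text{ is an initial segment of }x\}.$$
Each $\Lambda_x$ has infinitely many letters of each colour, and $\Lambda_x\cap\Lambda_y$ is finite for $x\ne y$.

Let $\Omega=\Lambda^{\mathbb N}$, with the Borel sets of the product topology. A *word* is a finite sequence of letters, and $\omega|m$ is the initial word of $\omega\in\Omega$ of length $m$. We consider pairs $(t,h)$, where $t$ is a word and $h$ assigns to every word a finite set of letters. A word or infinite sequence is an *$h$-extension* of $t$ if it begins with $t$ and each further letter lies outside $h(t')$, where $t'$ is the word preceding that letter. Let $[t,h]\subset\Omega$ be the nonempty set of infinite $h$-extensions of $t$.

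The pair $(t',h')$ *refines* $(t,h)$ if $t'$ is an $h$-extension of $t$ and $h'\supset h$ pointwise. This relation is transitive and implies $[t',h']\subset[t,h]$.

If $\omega\in[t,h]\cap[t',h']$, then $\omega\in[\omega|m,h\cup h']\subset[t,h]\cap[t',h']$ for large $m$. So the sets $[t,h]$ form a base of a topology, the *Hechler topology*. It is finer than the product topology. The words "open", "dense", "meagre" and "Baire property" will refer to the Hechler topology. In particular, every measurable subset of $\Omega$ has the Baire property.

If $G$ is dense and open, every pair has a refinement $(t',h')$ with a longer word and $[t',h']\subset G$. For successive refinements $(t_n,h_n)$ with words of unbounded length, the limit of the $t_n$ belongs to every $[t_n,h_n]$. Hence $\Omega$ is not meagre.

The next lemma is a topological form of Hathaway's Main Lemma ([7], Lemma 5.2; see also [6]). The rank argument goes back to Baumgartner and Dordal [1].

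**Lemma 4.** *For every dense open $G\subset\Omega$ there is a countable set $\Delta(G)\subset\{0,1\}^{\mathbb N}$ with the following property. If $y\notin\Delta(G)$, then every pair $(t,h)$ has a refinement $(t',h')$ such that $[t',h']\subset G$ and none of the letters added to $t$ belongs to $\Lambda_y$.*

*Proof.* Let $R_0$ be the set of words $t$ with $[t,h]\subset G$ for some $h$. For $0<\alpha<\omega_1$, let $R_\alpha$ be the set of words $t$ such that $t\lambda\in\bigcup_{\xi<\alpha}R_\xi$ for infinitely many letters $\lambda$. The *rank* of $t$ is the least $\alpha$ with $t\in R_\alpha$.

Every word has a rank. To see this, note that if $t'$ has no rank, then only finitely many $t'\lambda$ have one, because countably many countable ordinals are bounded below $\omega_1$. Let $h(t')$ be the set of these $\lambda$, and put $h(t')=\emptyset$ if $t'$ has a rank. If some $t$ had no rank, then no finite $h$-extension of $t$ would have one. But $[t,h]$ contains a point of $G$, and the long initial words of this point belong to $R_0$.

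For a word $t$ of positive rank, the set
$$\Gamma_t=\{\lambda:\operatorname{rank}(t\lambda)<\operatorname{rank}(t)\}$$
is infinite. Hence $\Gamma_t\setminus\Lambda_y$ is finite for at most one $y$. Let $\Delta(G)$ be the countable set of all $y$ which arise in this way from some $t$.

Now let $y\notin\Delta(G)$ and $(t,h)$ be given. Starting from $t$, append to the current word $t''$ a letter of $\Gamma_{t''}\setminus(\Lambda_y\cup h(t''))$ as long as its rank is positive. The ranks decrease, so we reach some $t'\in R_0$. Choose $h''$ with $[t',h'']\subset G$, and put $h'=h\cup h''$. ∎

**Theorem 5.** *Let $S$ be an uncountable SB-space. There are measurable sets $B^{x,i}\subset S\times\mathbb N$, for $x\in\{0,1\}^{\mathbb N}$ and $i=1,2,3$, with the following property. For any family of diffuse contents, there are at most $\aleph_1$ points $x$ such that the family measures all of $B^{x,1},B^{x,2},B^{x,3}$.*

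*Proof.* By the Borel isomorphism theorem we may take $S=\Omega$. For a word or infinite sequence $\omega$, let $c_x(\omega)$ be the list, in order, of the colours of those letters of $\omega$ which lie in $\Lambda_x$. Put
$$B^{x,i}=\{(\omega,k): c_x(\omega)\text{ has a }k\text{-th term, and this term is }i\}.$$
For fixed $x$, these three sets are measurable and disjoint. Suppose that a family $(\gamma_\omega)$ measures them for all $x$ in a set $X$ of cardinality greater than $\aleph_1$.

(i) *Choice of two points.* For $x\in X$, the three measurable sets
$$C^{x,i}=\{\omega:\gamma_\omega(B^{x,i}_\omega)\le 1/3\}$$
cover $\Omega$, so one of them is not meagre. By the Baire property there are a colour $i_x$, a pair $(t_x,h_x)$ and dense open sets $G^x_n$ with
$$[t_x,h_x]\cap\bigcap_{n}G^x_n\subset C^{x,i_x}. \tag{3.1}$$
There are only countably many words and colours. Passing to a subset of $X$, still of cardinality greater than $\aleph_1$, we may therefore assume $t_x=t$ and $i_x=i$ for all $x\in X$.

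The sets $\Delta_x=\bigcup_n\Delta(G^x_n)$ are countable. Take $X_1\subset X$ of cardinality $\aleph_1$. Choose first $y\in X$ outside $X_1\cup\bigcup_{z\in X_1}\Delta_z$, and then $x\in X_1\setminus\Delta_y$. Thus
$$x\ne y,\qquad y\notin\Delta_x,\qquad x\notin\Delta_y. \tag{3.2}$$

(ii) *Construction of a state.* We form successive refinements of $(t,h_0)$, where
$$h_0(t')=h_x(t')\cup h_y(t')\cup(\Lambda_x\cap\Lambda_y)\quad\text{for every word }t'.$$
No letter added to $t$ will then lie in both $\Lambda_x$ and $\Lambda_y$.

Any pair can be refined by appending one letter of $\Lambda_x$ of colour $i$, since only finitely many letters are excluded. Call this an *$x$-move*. It appends $i$ to the list $c_x$ of the current word and leaves $c_y$ unchanged. A *$y$-move* is defined symmetrically.

By finitely many such moves, give the lists $c_x$ and $c_y$ a common length $k_0$. Then carry out the following steps for $n=1,2,\dots$.

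1. By Lemma 4 and (3.2), refine to a pair whose basic set lies in $G^x_n$, adding no letter of $\Lambda_y$. If this lengthens $c_x$ by $d$ terms, make $d$ $y$-moves.
2. Refine to a pair whose basic set lies in $G^y_n$, adding no letter of $\Lambda_x$. If this lengthens $c_y$ by $d'$ terms, make $d'$ $x$-moves.
3. Make one $x$-move and one $y$-move.

After each step the two lists have equal length, and at every position beyond $k_0$ at least one of them shows the colour $i$. By step 3 their lengths tend to infinity.

Let $\omega$ be the limit of the words constructed. By (3.1), $\omega\in C^{x,i}\cap C^{y,i}$. On the other hand, $B^{x,i}_\omega\cup B^{y,i}_\omega$ contains every $k>k_0$. As $\gamma_\omega$ is diffuse,
$$1\le\gamma_\omega(B^{x,i}_\omega)+\gamma_\omega(B^{y,i}_\omega)\le 2/3,$$
a contradiction. ∎

*Remark.* The maps $c_x$ are essentially the coding functions of [7], Sect. 3, and the choice (3.2) is a classical argument of Sierpiński (cf. [16]). The new step is to run two codings against each other on one sequence, each supplying the colour $i$ at the positions where the other cannot be controlled.

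**Corollary 6.** *For an uncountable SB-space $S$, the following statements are equivalent:*

(i) *CH holds.*

(ii) *Some family of diffuse contents measures every measurable subset of $S\times\mathbb N$.*

(iii) *There is a linear map $\operatorname{Lim}$ from the uniformly bounded sequences in $E$ to $E$ such that $\liminf u_n\le\operatorname{Lim}u_n\le\limsup u_n$ at every point.*

*Under CH, the contents in (ii) can be chosen two-valued.*

*Proof.* There are $2^{\aleph_0}$ measurable subsets of $S\times\mathbb N$. So Theorem 3 gives (i)⇒(ii) and the last assertion, and Theorem 5 gives (ii)⇒(i).

Given (ii), put $(\operatorname{Lim}u_n)(s)=\int u_n(s)\,\gamma_s(dn)$. Given (iii), linearity and the inequalities show that $(\operatorname{Lim}u_n)(s)$ depends only on the numerical sequence $(u_n(s))$. The resulting functional is the integral with respect to a diffuse content $\gamma_s$, and this family satisfies (ii). ∎

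## 4. The Contents Generated by Policies

We return to an arbitrary decision model.

**Theorem 7.** *Assume that CH fails. For every finitely additive policy $\pi$ there is an ordinary policy $\pi'$ such that, for each $w\in F$, the set $\{s:\pi w(s)\ne\pi'w(s)\}$ is countable. If $A$ is countable, then $\pi(s,\cdot)$ itself is σ-additive for all but countably many $s$.*

*Proof.* (i) Let $B^1,B^2,\dots$ be a measurable partition of $D$, and put
$$d(s)=1-\sum_k\pi(s,B^k_s),\qquad Z=\{s:d(s)>0\}\in\mathfrak S.$$
For $s\in Z$, the formula
$$\gamma_s(J)=\frac1{d(s)}\Big(\pi\Big(s,\bigcup_{k\in J}B^k_s\Big)-\sum_{k\in J}\pi(s,B^k_s)\Big),\qquad J\subset\mathbb N,$$
defines a diffuse content. If $B\subset Z\times\mathbb N$ is measurable, then $\bigcup_k\{(s,a)\in B^k:(s,k)\in B\}$ belongs to $\mathfrak D$. Hence $(\gamma_s)_{s\in Z}$ measures $B$, and Corollary 6 shows that $Z$ is countable.

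For countable $A$, partitioning $D$ according to the action proves the last assertion. In general it follows that, for every monotone sequence $B^k\to B$ in $\mathfrak D$, we have $\pi(s,B^k_s)\to\pi(s,B_s)$ outside a countable set of states.

(ii) Identify $A$ with a Borel subset of $Y=\{0,1\}^{\mathbb N}$. By compactness, the content $K\mapsto\pi(s,K\cap D_s)$ on the clopen subsets of $Y$ extends to a probability measure $\rho(s,\cdot)$. The monotone class theorem shows that $\rho$ is a transition probability from $S$ to $Y$.

Consider the measurable sets $B\subset S\times Y$ such that
$$\pi(s,B_s\cap D_s)=\rho(s,B_s)\quad\text{for all but countably many }s.$$
They include the algebra generated by the rectangles $C\times K$ with $C\in\mathfrak S$ and $K$ clopen. By (i) they form a monotone class. So they include all measurable sets.

In particular, $\rho(s,D_s)=1$ outside a countable set. On that set replace $\rho(s,\cdot)$ by the point mass at $f_0(s)$. This gives an ordinary policy $\pi'$ for which the assertion holds for indicators. It follows for all $w\in F$ by uniform approximation. ∎

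We shall need some facts about analytic sets. A function $w$ is *upper semianalytic* if all the sets $\{w>c\}$ are analytic. Such functions are universally measurable.

**Lemma 8** ([2], Propositions 7.47, 7.48, 7.50; [9], Theorem 35.10, applied to complements).

a) *If $w$ is bounded and upper semianalytic on $D$, then $w^*$ is upper semianalytic. For every $\varepsilon>0$ there is a universally measurable $\varphi:S\to A$ with graph in $D$ and $w(s,\varphi(s))\ge w^*(s)-\varepsilon$ for all $s$.*

b) *If $w$ is bounded and upper semianalytic on a product $Y\times X$ of SB-spaces, and $\kappa$ is a transition probability from $Y$ to $X$, then $y\mapsto\int\kappa(y,dx)\,w(y,x)$ is upper semianalytic.*

c) *("First reflection theorem".) Let $\Phi$ be a class of subsets of an SB-space $X$. Suppose that $\{y:H_y\notin\Phi\}$ is analytic for every SB-space $Y$ and every analytic $H\subset Y\times X$. Then every analytic member of $\Phi$ is contained in a measurable member of $\Phi$.*

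For any given finite measure on $S$, the map $\varphi$ in a) agrees almost everywhere with a selector. To obtain one, take a measurable version of $\varphi$ and replace it by $f_0$ where its graph leaves $D$.

**Theorem 9.** *Let $\nu$ be feasible for (D), and suppose that its state marginal $\mu$ is σ-additive. Put $Z=\{s:\mu(\{s\})>0\}$ and $\nu'(w)=\nu(1_{S\setminus Z}\,w)$.*

a) *If CH holds, $\nu$ is generated by a finitely additive policy.*

b) *If CH fails, $\nu$ is generated by a finitely additive policy if and only if $\nu'$ is σ-additive.*

*Proof.* For $w\in F$ and $C\in\mathfrak S$ we have $|\nu(1_Cw)|\le\|w\|\mu(C)$. Hence $C\mapsto\nu(1_Cw)$ is σ-additive and has a $\mu$-density $Rw\in E$. The map $R$ is linear up to null sets.

a) We combine the Hahn–Banach extension step with an induction of the kind used for liftings by von Neumann and Stone [12].

By Lemma 8a), we can attach to each $w\in F$ countably many selectors $f_n$ such that $\sup_nw(s,f_n(s))=w^*(s)$ for $\mu$-almost all $s$. This supremum belongs to $E$ and majorizes $w$ outside a $\nu$-null set. Therefore it majorizes $Rw$ almost everywhere.

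By CH, $F$ has a basis $(w_\alpha)_{\alpha<\omega_1}$ over the rationals. Let $F_\alpha$ be the countable rational span of $\{w_\xi:\xi<\alpha\}$. Let $\Sigma_\alpha$ consist of $f_0$ and the selectors attached to the members of $F_\alpha$, and put
$$N_\alpha w(s)=\sup_{f\in\Sigma_\alpha}w(s,f(s)),\qquad w\in F.$$
The maps $N_\alpha:F\to E$ are sublinear and increase with $\alpha$. We have $N_\alpha w\le w^*$ everywhere, and $Rw\le N_\alpha w$ almost everywhere if $w\in F_\alpha$.

We define a rationally linear map $\pi$ with values in $E$ successively on the spaces $F_\alpha$, so that
$$\pi w\le N_\alpha w\ \text{ everywhere},\qquad \pi w=Rw\ \text{ almost everywhere}\qquad(w\in F_\alpha). \tag{4.1}$$
For $F_0=\{0\}$ and at limit ordinals there is nothing to do. Given $\pi$ on $F_\alpha$, write $N=N_{\alpha+1}$ and put
$$u_-=\sup_{w\in F_\alpha}\big(\pi w-N(w-w_\alpha)\big),\qquad u_+=\inf_{w\in F_\alpha}\big(N(w+w_\alpha)-\pi w\big).$$
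These functions are measurable. For $w,w'\in F_\alpha$,
$$\pi w+\pi w'\le N(w+w')\le N(w-w_\alpha)+N(w'+w_\alpha).$$
Together with the choice $w=0$, this gives $-\|w_\alpha\|\le u_-\le u_+\le\|w_\alpha\|$ everywhere. Since $w\pm w_\alpha\in F_{\alpha+1}$, we also have $u_-\le Rw_\alpha\le u_+$ almost everywhere. Put
$$\pi w_\alpha=\max\big(u_-,\min(Rw_\alpha,u_+)\big)$$
and extend $\pi$ linearly. The conditions (4.1) for $\alpha+1$ hold on $F_\alpha$ and for the functions $w\pm w_\alpha$ with $w\in F_\alpha$. By positive homogeneity they hold on all of $F_{\alpha+1}$.

The resulting map $\pi:F\to E$ satisfies (2.1). It is therefore continuous, and so linear over the reals. Finally, $\mu(\pi w)=\mu(Rw)=\nu(w)$, and Lemma 2 gives $\nu=\nu_\pi$.

b) Let $\nu=\nu_\pi$, and take $\pi'$ from Theorem 7. Countable subsets of $S\setminus Z$ are $\mu$-null, so
$$\nu'(w)=\mu(1_{S\setminus Z}\,\pi w)=\mu(1_{S\setminus Z}\,\pi'w).$$
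Hence $\nu'$ is σ-additive.

Conversely, if $\nu'$ is σ-additive, there is an ordinary policy $\pi'$ with $\nu'(w)=\mu(1_{S\setminus Z}\,\pi'w)$ ([8], Corollary 8). Put $\pi w(s)=\pi'w(s)$ for $s\notin Z$, and $\pi w(s)=\nu(1_{\{s\}}w)/\mu(\{s\})$ for $s\in Z$. Since $Z$ is countable, $\pi$ is a finitely additive policy. Since $C\mapsto\nu(1_Cw)$ is σ-additive, $\mu(\pi w)=\nu(w)$, and Lemma 2 applies. ∎

If all $q(s,a,\cdot)$ are majorized by one finite measure $m$, then every feasible content satisfies the hypothesis of Theorem 9, because $\mu\le p+\beta m/(1-\beta)$. In general the hypothesis cannot be omitted. The following example adapts the non-disintegrable contents of Dubins [5] and of Prikry and Sudderth [14].

*Example 1.* Let $S=\{0,\infty\}\cup\mathbb N$, $A=\mathbb N$ and $D=S\times A$. The process starts at 0, where action $a$ leads to state $a$. From all other states it moves to $\infty$. With limits taken along a fixed nonprincipal ultrafilter on $\mathbb N$, put
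$$\nu(w)=\lim_a\lim_s\big(w(0,s)+\beta w(s,a)\big)+\frac{\beta^2}{1-\beta}\,w(\infty,1).$$
This content is feasible, being an iterated limit of occupation measures. If $\nu=\nu_\pi$, then Lemma 2 gives
$$\lim_a\lim_s w(s,a)=\lim_s\pi w(s)$$
for all $w\in F$ vanishing outside $\mathbb N\times A$. In particular, $\lim_s\pi(s,\{1,\dots,k\})=0$ for every $k$. Let $g(s)$ be the largest $k\in\{0,\dots,s\}$ with $\pi(s,\{1,\dots,k\})\le1/2$. Then $\lim_sg(s)=\infty$. For the indicator $w$ of $\{(s,a):s\in\mathbb N,\ a\le g(s)\}$, the left side above is 1 and the right side is at most $1/2$. So no finitely additive policy generates $\nu$, whether or not CH holds.

## 5. Existence Theorems

The next two lemmas need no hypothesis on the continuum. By Lemma 8, $Tu=(r+\beta Qu)^*$ defines a monotone contraction of the complete metric space of bounded upper semianalytic functions on $S$. Its fixed point $V^*$ need not be Borel measurable, so it may not be admissible in (P). We use a discounted version of the approximation by Borel excessive functions known from analytic gambling houses (cf. [4], Chap. X).

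**Lemma 10.** *If $g\in E$ and $g\ge V^*$, then some $v$ with $V^*\le v\le g$ is feasible for (P).*

*Proof.* Adding a constant $c$ to $r$ and $c/(1-\beta)$ to $g$, we may assume $r\ge0$. Then $0\le V^*\le g<M$ for some constant $M$. For analytic $H\subset X=S\times[0,M]$, let $u_H(s)$ be the Lebesgue measure of $H_s$. Let $\Phi$ consist of the analytic sets $H$ with $Tu_H\le g$.

If $H\subset Y\times X$ is analytic, two applications of Lemma 8b) show that $(y,s,a)\mapsto Qu_{H_y}(s,a)$ is upper semianalytic. Hence the set
$$\{y:\ r(s,a)+\beta Qu_{H_y}(s,a)>g(s)\text{ for some }(s,a)\in D\}$$
is analytic, and Lemma 8c) applies to $\Phi$.

The analytic set $H=\{(s,c):0\le c<V^*(s)\}$ belongs to $\Phi$, because $u_H=V^*$. Let $H'\supset H$ be a measurable member of $\Phi$. Then $g_1=\min(g,u_{H'})\in E$ satisfies $V^*\le g_1\le g$ and $Tg_1\le g$.

Repeating the argument gives $g\ge g_1\ge g_2\ge\dots\ge V^*$ in $E$ with $Tg_{n+1}\le g_n$. For $v=\inf_ng_n$ we get $Tv\le v$, that is, $Lv\ge r$. ∎

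**Lemma 11.** *There are a function $v$ feasible for (P), selectors $f_1,f_2,\dots$, and a set $S_0\in\mathfrak S$ with $p(S_0)=1$ such that, for all $s\in S_0$ and $n\in\mathbb N$,*
$$q(s,f_n(s),S_0)=1,\qquad 0\le(Lv-r)(s,f_n(s))\le1/n. \tag{5.1}$$

*Proof.* Take $\varphi_n$ from Lemma 8a) for $w=r+\beta QV^*$ and $\varepsilon=1/n$. Define measures by
$$m_0=p,\qquad m_{k+1}(C)=\sum_{n=1}^\infty2^{-n}\int m_k(ds)\,q(s,\varphi_n(s),C),\qquad m=\sum_{k=0}^\infty2^{-k}m_k.$$
If $m(C)=0$, then $p(C)=0$, and $q(s,\varphi_n(s),C)=0$ for all $n$ and $m$-almost all $s$.

Choose $g\in E$ with $g\ge V^*$ everywhere and $g=V^*$ $m$-almost everywhere, and take $v$ from Lemma 10. Choose selectors $f_n$ and a set $S_1\in\mathfrak S$ of full $m$-measure on which $v=V^*$ and $f_n=\varphi_n$ for all $n$. By induction, the measurable sets
$$S_{k+1}=\{s\in S_k:q(s,f_n(s),S_k)=1\text{ for all }n\}$$
have full $m$-measure. Their intersection $S_0$ satisfies $p(S_0)=1$ and the first part of (5.1). The second part follows from the choice of $\varphi_n$, since $v=V^*$ on $S_0$ and $Qv\ge QV^*$. ∎

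By (5.1), the ordinary policy given by $f_n$ has return at least $p(v)-1/(n(1-\beta))$. Thus $\tau$ is the supremum of the returns of ordinary policies, and finite additivity affects only whether this supremum is attained.

**Theorem 12.** *If CH holds, every model has an optimal two-valued finitely additive policy.*

*Proof.* By CH and Theorem 3, some family $(\gamma_s)$ of two-valued diffuse contents measures all measurable subsets of $S\times\mathbb N$. With the notation of Lemma 11, put
$$\pi w(s)=\int w(s,f_n(s))\,\gamma_s(dn).$$
This is a two-valued finitely additive policy. By (5.1), $\pi(Lv-r)$ vanishes on $S_0$. Also, if $u\in E$ vanishes on $S_0$, then so does $\pi Qu$. Hence $\nu_\pi(Lv-r)=0$, and
$$V_\pi=\nu_\pi(Lv)=p(v)\ge\tau.\qquad∎$$

**Theorem 13.** *If CH fails, the following statements are equivalent for every model:*

(i) *There is an optimal finitely additive policy.*

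(ii) *There are a countable set $Z\subset S$ and ordinary policies $\pi_1,\pi_2,\dots$ which coincide outside $Z$ and satisfy $V_{\pi_n}\to\tau$.*

*If, in addition, $p$ and all $q(s,a,\cdot)$ are atomless, these statements hold if and only if there is an optimal ordinary policy.*

*Proof.* (i)⇒(ii). Let $\pi$ be optimal and put $w=r+\beta Qu_\pi$, so that $\pi w=u_\pi$. Take $\pi'$ from Theorem 7, and let $Z$ be the countable set where $\pi'w\ne\pi w$. For $s\in Z$, (2.1) provides $a_n(s)\in D_s$ with $w(s,a_n(s))\ge u_\pi(s)-1/n$. Let $\pi_n$ choose $a_n(s)$ on $Z$ and agree with $\pi'$ elsewhere. Then
$$\pi_n(r+\beta Qu_\pi)\ge u_\pi-1/n,$$
and iteration gives $V_{\pi_n}\ge\tau-1/(n(1-\beta))$.

(ii)⇒(i). Put $T_Zu=Tu$ on $Z$, and $T_Zu=\pi_1(r+\beta Qu)$ elsewhere. As $Z$ is countable, $T_Z$ is a contraction of $E$. Let $u$ be its fixed point. From $\pi_n(r+\beta Qu)\le u$ we get $V_{\pi_n}\le p(u)$, and so $\tau\le p(u)$.

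For $s\in Z$ choose $a_n(s)\in D_s$ with $(r+\beta Qu)(s,a_n(s))\to u(s)$. Let $\pi(s,\cdot)$ be the image of a fixed diffuse content under $n\mapsto a_n(s)$. Outside $Z$ put $\pi=\pi_1$. Then $\pi$ is a finitely additive policy with $\pi(r+\beta Qu)=u$. Hence $V_\pi=p(u)\ge\tau$.

In the atomless case, $p$ and $Q$ annihilate every function in $E$ that vanishes outside a countable set. The policies in (ii) therefore all have the same return, which must be $\tau$. Conversely, an optimal ordinary policy gives (i). ∎

We now add a uniformly distributed state to the example of Blackwell [3] which is discussed in [8]. This state influences neither the reward nor the motion.

*Example 2.* Let $S=[0,1]$, $A=\mathbb N$ and $D=S\times A$. Let $p$ and all $q(s,n,\cdot)$ be Lebesgue measure, and let $r(s,n)=(n-1)/n$. Then
$$V_\pi=\frac{p(\pi r)}{1-\beta},\qquad \tau=\frac1{1-\beta}.$$
A finitely additive policy is optimal if and only if $\pi(s,\cdot)$ is diffuse for almost all $s$. In particular, no ordinary policy is optimal.

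**Corollary 14.** *The following statements are equivalent:*

(i) *CH holds.*

(ii) *In every model, some optimal solution of (D) is generated by a finitely additive policy.*

(iii) *In every model, every feasible content with σ-additive state marginal is generated by a finitely additive policy.*

(iv) *The model of Example 2 has an optimal finitely additive policy.*

*Proof.* Theorems 12 and 9 show that (i) implies (ii) and (iii). Clearly (ii) implies (iv). In Example 2, (D) is solvable by Theorem 1, and every feasible content has state marginal $p/(1-\beta)$. So (iii) implies (iv) as well. Finally, (iv) implies (i) by the last assertion of Theorem 13. ∎

*Remark.* In Example 2, using one fixed diffuse content in every state gives the expected reward 1 at each stage. What this prescription lacks is the measurability of $s\mapsto\pi(s,B_s)$ for all $B\in\mathfrak D$. The corollary therefore concerns the joint distribution of state and action, which is the variable of (D).

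The measurability requirement can be weakened considerably without changing the answer for Example 2. Let $\mathfrak L$ be the smallest σ-algebra which contains the Borel sets and is closed under the Suslin operation. This is the limit σ-algebra of [2], and it contains all analytic sets. In any topological space the Suslin operation preserves the Baire property ([9], Corollary 29.14). Hence the proof of Theorem 5 applies unchanged to $\mathfrak L$-measurable families. Apply it to an uncountable Borel set of states on which $\pi(s,\cdot)$ is diffuse. It follows that (iv) implies CH even if the maps $s\mapsto\pi(s,B_s)$ are only required to be $\mathfrak L$-measurable.

The equivalence does not extend to universal measurability. A medial limit, used in every state, is optimal in Example 2 and makes all these maps universally measurable. By [13], if Martin's axiom holds and CH fails, Example 2 thus has a universally measurable optimal finitely additive policy but no limit measurable one.
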